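# Optimal Reaction Coordinates for Slow-Fast Systems: Sharp Rates and a Curvature Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittracher, Mollenhauer, Koltai and Schütte define optimal reaction coordinates (RCs) as minimizers of a lumpability loss, and find that the slow variable of a slow-fast system has loss $O(\varepsilon)$. We determine how far this can be improved for smooth gradient diffusions on the $n$-torus with $d$ slow variables, at a fixed lag time. For every potential that couples slow and fast variables, the slow variable has loss of exact order $\varepsilon$, whereas the best $d$-dimensional RCs have loss of exact order $\varepsilon^2$. The obstruction is the curvature of the family of conditional equilibria in Wasserstein space. For generic potentials and $d\le r<n$, the best order for $r$-dimensional RCs is $\varepsilon^k$, where $k$ is the least integer with $\binom{d+k}{d}>r+1$. The lower bounds cover all continuous RCs when the error is measured uniformly in the starting point. For the averaged error, where some restriction is necessary, they cover RCs of bounded condition number.

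## 1 Introduction

A reduced model of a high-dimensional Markov process starts from a few observables, the *reaction coordinates* (RCs), which should determine the long-term behavior of the process. Bittracher, Mollenhauer, Koltai and Schütte [1] turned this requirement into a variational principle. Their *lumpability loss* measures how far the transition density is from depending on its starting point only through the RC.

The basic test case is a gradient diffusion with $d$ slow variables $z$, fast variables $y$, and timescale ratio $\varepsilon\ll1$. A multiscale ansatz in [1, Section 3.3.2] gives loss $O(\varepsilon)$ for the RC $z$. This leaves open whether other RCs do better. The deterministic theory suggests that they might do much better, since projection along the stable fibers of an attracting slow manifold leaves an exponentially small error [2].

We show that the stochastic problem has algebraic barriers and compute their exponents. All results concern smooth potentials on the $n$-torus and a fixed lag time. We use both the averaged loss of [1] and its supremum version. Lower bounds for the supremum loss hold for all continuous RCs. Those for the averaged loss carry a factor $1/\kappa$, where $\kappa$ is a scale-invariant condition number of the RC.

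**The slow variable is not optimal.** Unless the potential splits as $V_1(y)+V_2(z)$, the loss of $z$ has exact order $\varepsilon$. A deformation $z+\varepsilon\chi(y,z)$, obtained from one Poisson equation, has loss $O(\varepsilon^2)$.

**Every coupled system has a barrier at second order.** If the potential splits, the loss of $z$ is exponentially small. For every other potential, $\varepsilon^2$ is the best order in dimension $d$ (Theorem 4.4). A smaller order would force the conditional equilibria of $y$ to move along geodesics in Wasserstein space, which on the torus makes them constant.

**Each further order has an exact price in dimension.** For generic potentials and $d\le r<n$, order $\varepsilon^{j+1}$ is attainable with $r$ coordinates if and only if $r\ge\binom{d+j}{d}-1$ (Theorem 4.7). With one slow variable, each extra coordinate gains one power of $\varepsilon$. With three slow variables, eight coordinates give no better order than three.

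**Optimal RCs can be identified.** We compute the best coefficient of $\varepsilon^2$ among RCs that converge to $z$ in $C^1$ (Theorem 5.1). For $d=1$ and even $r<n$, the first $r$ nonconstant eigenfunctions attain the generically optimal order of the supremum loss (Theorem 5.2).

Section 2 discusses earlier work. Section 3 introduces the setting and a normal form for the transition kernel, whose proof is in Appendix A. Section 4 proves the sharp rates, Section 5 describes optimal RCs, and Section 6 concludes.

## 2 Related work

**Quality of RCs.** The loss of [1] generalizes the transition manifold condition [3], which is uniform in the starting point. Error estimates for the effective dynamics along a given RC appear in [4, 5, 6], and a relative entropy criterion for choosing the RC appears in [7]. We are not aware of earlier lower bounds in $\varepsilon$ that hold across all choices of a nonlinear RC.

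**Higher-order averaging.** Poisson correctors are standard [8], and expansions of two-scale transition densities were justified by Khasminskii and Yin [9]. The shift $\varepsilon\chi$ is an instance of the *initial slip* of adiabatic elimination [10]. Closest in spirit is the observation of Roberts [11] that a given initial state corresponds to a random initial state of the slow model, with computable mean and variance. We claim none of these ideas. We derive the expansion again because we need to know the order at which each derivative in the slow variable first appears. The matching lower bounds, the rigidity statement and the dimension count are the contributions of this article.

**Geometric tools.** The use of the Borsuk–Ulam theorem against continuous encoders follows [12]. Averaging it over spheres is a device from waist inequalities [13]. Lemma 4.3 rests on the Bochner computation behind the Hessian of the entropy in Wasserstein space [14]. The hierarchy of widths in Proposition 3.5 resembles the hyper-ribbons found in nonlinear fitting [15].

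## 3 Slow-fast systems and their RCs

### 3.1 The dynamics and standing assumptions

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathbb X=\mathbb T^m\times\mathbb T^d$, with $m,d\ge1$ and $n=m+d$. Write $x=(y,z)$. For $V\in C^\infty(\mathbb X)$ consider
$$
dY_t=-\varepsilon^{-1}\nabla_yV\,dt+\sqrt{2/\varepsilon}\,dW_t,\qquad dZ_t=-\nabla_zV\,dt+\sqrt2\,dW_t',
$$
with independent Wiener processes. This is the periodic case of the system in [1], with normalized noise. Its generator is
$$
L_\varepsilon=\varepsilon^{-1}L_y+L_z,\qquad L_y=\Delta_y-\nabla_yV\cdot\nabla_y,\qquad L_z=\Delta_z-\nabla_zV\cdot\nabla_z .
$$
After adding a constant to $V$, the reversible probability measure is $\mu=e^{-V}dx$. We call $V$ *coupled* if it is not of the form $V_1(y)+V_2(z)$.

The free energy, conditional density and averaging operator are
$$
F(z)=-\log\int e^{-V}dy,\qquad \rho=e^{F-V},\qquad \Pi f(z)=\int f\rho\,dy .
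$$
The averaged generator $\bar L=\Delta_z-\nabla F\cdot\nabla_z$ is reversible with respect to $\bar\mu=e^{-F}dz$.

Let $q^t_\varepsilon(x,x')$ and $\bar q^{\,t}(z,z')$ be the transition densities of $L_\varepsilon$ and $\bar L$ with respect to $\mu$ and $\bar\mu$. Both are symmetric. Fix a lag time $\tau>0$ and write
$$
q_\varepsilon(x)=q_\varepsilon^\tau(x,\cdot),\qquad \bar q(z)=\bar q^{\,\tau}(z,\cdot).
$$
We regard both as elements of $L^1_\mu(\mathbb X)$, with norm $\|\cdot\|$. Thus $\|q_\varepsilon(x)-q_\varepsilon(\tilde x)\|$ is the $L^1$ distance between two transition laws. Flat distances, including those on tori, are written $|\cdot-\cdot|$.

All estimates are for sufficiently small $\varepsilon$. The threshold and the constants $c,C>0$ may depend on $V$, $\tau$ and the set $B$ below. They never depend on $\varepsilon$ or on the competing RC.

### 3.2 Loss functions

**Definition 3.1.** An *$r$-dimensional RC* is a continuous map $\xi:\mathbb X\to\mathcal Z$, where $\mathcal Z$ is the quotient of $\mathbb R^r$ by a discrete subgroup. Its *averaged loss* and *supremum loss* are
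$$
\mathscr L_\varepsilon(\xi)=\inf_g\int\|q_\varepsilon(x)-g(\xi(x))\|\,d\mu(x),\qquad
\mathscr L^\infty_\varepsilon(\xi)=\inf_g\sup_x\|q_\varepsilon(x)-g(\xi(x))\|,
$$
where $g:\mathcal Z\to L^1_\mu$ ranges over Borel maps.

The targets include $\mathbb R^r$ and $\mathbb T^d\times\mathbb R^{r-d}$. Taking the positive part of $g$ does not increase either error. Hence $\mathscr L_\varepsilon$ is the lumpability loss of [1] without its prefactor $1/|\mathcal Z|$. Both losses are nonincreasing in $\tau$, so our upper bounds persist at longer lag times.

**Definition 3.2.** The *condition number* of $\xi$ on an open set $B\subset\mathbb X$ is
$$
\kappa_B(\xi)=\operatorname{Lip}(\xi|_B)^r\,\Big\|\frac{d\,\xi_*(\mu|_B)}{d\,\mathrm{Leb}}\Big\|_\infty .
$$
It is infinite if $\xi|_B$ is not Lipschitz or the pushforward has no bounded density. We write $\kappa=\kappa_{\mathbb X}$, so that $\kappa_B\le\kappa$.

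**Remark 3.3.** The averaged loss has no positive lower bound without a restriction on $\xi$. Divide $\mathbb X$ into small cubes, shrink them slightly, and let a smooth $\xi$ take distinct constant values on the shrunken cubes. Since $q_\varepsilon$ is continuous and $\|q_\varepsilon(x)\|=1$, this makes $\mathscr L_\varepsilon(\xi)$ arbitrarily small, even for $r=1$. A related phenomenon is known for autoencoders [16].

### 3.3 A normal form for the transition kernel

For smooth $f$, let $Rf$ be the unique solution of
$$
L_yRf=f-\Pi f,\qquad \Pi Rf=0 .
$$
By elliptic regularity with the parameter $z$, the operator $R$ is continuous on $C^\infty(\mathbb X)$. It annihilates functions of $z$.

Set $\chi=R\nabla_zV$. Define homogeneous polynomials $h_j=\sum_{|\alpha|=j}h_\alpha(x)\omega^\alpha$ in $\omega\in\mathbb R^d$ by
$$
h_1=\omega\cdot\chi,\qquad
h_j=-R\Big(2\omega\cdot\nabla_zh_{j-1}+\sum_{i=1}^{j-1}\nabla_yh_i\cdot\nabla_yh_{j-i}\Big)\quad(j\ge2).\tag{1}
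$$
Informally, $j!\,\varepsilon^jh_j$ is the $y$-dependent part of the $j$-th cumulant of the displacement of $z$ while $y$ relaxes.

**Proposition 3.4.** *There are smooth kernels $b_\varepsilon(z)=b_\varepsilon(z,\cdot)$ and functions $\chi^\varepsilon:\mathbb X\to\mathbb R^d$, $M^\varepsilon_\alpha:\mathbb X\to\mathbb R$ such that, with $\zeta_\varepsilon=z+\varepsilon\chi^\varepsilon$,*
$$
q_\varepsilon(x)=b_\varepsilon(\zeta_\varepsilon(x))+\sum_{2\le|\alpha|\le n}\varepsilon^{|\alpha|}M^\varepsilon_\alpha(x)\,\partial^\alpha b_\varepsilon(\zeta_\varepsilon(x))+O(\varepsilon^{n+1})\tag{2}
$$
*uniformly in the starting and end points. Moreover:*

1. *$b_\varepsilon\to\bar q$ in $C^\infty(\mathbb T^d\times\mathbb X)$.*
2. *$\chi^\varepsilon$ and $M_\alpha^\varepsilon$ are polynomials in $\varepsilon$ with smooth coefficients, and $\chi^0=\chi$.*
3. *$M^0_\alpha-h_\alpha$ is a polynomial in the $h_\beta$ with $2\le|\beta|<|\alpha|$, whose coefficients are smooth functions of $z$.*

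The proof is in Appendix A. The next statement shows that the terms of (2) cannot compensate for one another. Put
$$
D_\varepsilon(x,\tilde x)=|\zeta_\varepsilon(x)-\zeta_\varepsilon(\tilde x)|+\sum_{2\le|\alpha|\le n}\varepsilon^{|\alpha|}|M^\varepsilon_\alpha(x)-M^\varepsilon_\alpha(\tilde x)| .
$$

**Proposition 3.5.** *For all $x,\tilde x\in\mathbb X$,*
$$
cD_\varepsilon(x,\tilde x)-C\varepsilon^{n+1}\le\|q_\varepsilon(x)-q_\varepsilon(\tilde x)\|\le CD_\varepsilon(x,\tilde x)+C\varepsilon^{n+1}.
$$

*Proof.* Let $\Phi_\varepsilon(\zeta,a)=b_\varepsilon(\zeta)+\sum_{2\le|\alpha|\le n}a_\alpha\partial^\alpha b_\varepsilon(\zeta)$. By (2), it suffices to show that $\Phi_\varepsilon$ is uniformly bi-Lipschitz for small $\varepsilon$ and $|a|$. The upper bound follows from property 1.

If the lower bound fails, there are $\varepsilon_l\to0$ and points $P_l\ne\tilde P_l$, converging to $(\zeta,0)$ and $(\tilde\zeta,0)$, with
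$$
\|\Phi_{\varepsilon_l}(P_l)-\Phi_{\varepsilon_l}(\tilde P_l)\|=o(|P_l-\tilde P_l|).
$$
If $\zeta\ne\tilde\zeta$, this gives $\bar q(\zeta)=\bar q(\tilde\zeta)$. If $\zeta=\tilde\zeta$, pass to a subsequence along which the direction of $P_l-\tilde P_l$ converges to a unit vector $v$. Property 1 then gives $\sum_{1\le|\alpha|\le n}v_\alpha\partial^\alpha\bar q(\zeta)=0$.

Testing against an eigenfunction $\varphi$ of $\bar L$ yields, respectively,
$$
\varphi(\zeta)=\varphi(\tilde\zeta)\qquad\text{or}\qquad\sum_\alpha v_\alpha\partial^\alpha\varphi(\zeta)=0 .
$$
Neither identity can hold for all eigenfunctions, because their span is dense in $C^\infty(\mathbb T^d)$. ∎

The set of transition densities thus has successive widths of order at most $1,\varepsilon^2,\varepsilon^3,\dots$. No width of order $\varepsilon$ occurs, because the first correction only shifts the slow variable.

## 4 The limits of lumpability

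List the multi-indices of length at least two as $\alpha(1),\alpha(2),\dots$, in any order of nondecreasing length. For $d\le r\le n$ define
$$
H_r^\varepsilon=\big(\zeta_\varepsilon,M^\varepsilon_{\alpha(1)},\dots,M^\varepsilon_{\alpha(r-d)}\big):\mathbb X\to\mathbb T^d\times\mathbb R^{r-d}.
$$
There are $\binom{d+j}{d}-1$ multi-indices with $1\le|\alpha|\le j$. For $r<n$, the first index omitted from $H_r^\varepsilon$ therefore has length
$$
k(r)=|\alpha(r-d+1)|=\min\Big\{k:\binom{d+k}{d}>r+1\Big\}\le n .
$$
All terms of (2) with $|\alpha|<k(r)$ are functions of $H^\varepsilon_r(x)$. Consequently, for every $V$,
$$
\mathscr L_\varepsilon(H_r^\varepsilon)\le\mathscr L_\varepsilon^\infty(H_r^\varepsilon)\le C\varepsilon^{k(r)}.\tag{3}
$$

### 4.1 A lower bound for arbitrary RCs

The Borsuk–Ulam theorem states that every continuous map $S^r\to\mathbb R^r$ identifies two antipodal points. We need an averaged form of it.

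**Lemma 4.1.** *Let $H:\mathbb X\to\mathbb T^d\times\mathbb R^{r+1-d}$ be smooth and have rank $r+1$ at a point $x_0$ of an open set $B$. There are $\delta,c>0$ such that for every $r$-dimensional RC $\xi$:*

1. *Some pair $x,\tilde x\in B$ satisfies $\xi(x)=\xi(\tilde x)$ and $|H(x)-H(\tilde x)|\ge\delta$.*
2. *Every Borel set $E\subset B$ containing a point of each such pair satisfies $\mu(E)\ge c/\kappa_B(\xi)$.*

*Proof.* Let $B_0\subset B$ be a small closed Euclidean ball around $x_0$. On $B_0$, the map $\xi$ lifts continuously to $\mathbb R^r$.

Choose $G_0\in\mathbb R^{n\times(r+1)}$ with $DH(x_0)G_0$ invertible. After scaling $G_0$ down, the points $x_0\pm G_0\theta$ lie in the interior of $B_0$ and have different $H$-values for all $\theta\in S^r$. By compactness, there are $\delta>0$ and Euclidean balls of parameters $a$ around $x_0$ and $G$ around $G_0$ such that
$$
x_\pm=a\pm G\theta\in B_0,\qquad |H(x_+)-H(x_-)|\ge\delta\qquad\text{for all }\theta\in S^r .
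$$
For each $(a,G)$, the Borsuk–Ulam theorem gives a direction $\theta_*$ with $\xi(x_+)=\xi(x_-)$. This proves the first claim.

For the second, assume $\kappa_B(\xi)=\Lambda^rK<\infty$, where $\Lambda$ is the Lipschitz constant and $K$ the density bound. By outer regularity we may assume that $E$ is open. Draw $a,G,\theta$ independently and uniformly, and consider the event
$$
\mathcal E_\eta=\{|\xi(x_+)-\xi(x_-)|\le\eta\}.
$$
It occurs whenever $|\theta-\theta_*|\le c\eta/\Lambda$. Hence $\mathbb P(\mathcal E_\eta)\ge c(\eta/\Lambda)^r$ for small $\eta$.

The pairs in $(B_0\setminus E)^2$ whose $H$-values are at least $\delta$ apart form a compact set, on which $|\xi(x)-\xi(\tilde x)|>0$. For small $\eta$, the event $\mathcal E_\eta$ therefore forces $x_+\in E$ or $x_-\in E$.

Given $\theta$, the vector $G\theta$ is an $n$-dimensional orthogonal marginal of the uniform law on a ball. Its density is bounded independently of $\theta$. Thus the law of $(x_+,x_-)$ is at most $C\,\mu|_B\otimes\mu|_B$, and
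$$
c(\eta/\Lambda)^r\le\mathbb P(\mathcal E_\eta)\le C\mu(E)K\eta^r .
$$
Dividing by $K\eta^r$ proves the claim. ∎

**Proposition 4.2.** *Let $d\le r<n$. Suppose that $\nabla_yh_{\alpha(1)},\dots,\nabla_yh_{\alpha(r-d+1)}$ are linearly independent at a point of an open set $B$. Then every $r$-dimensional RC satisfies*
$$
\mathscr L^\infty_\varepsilon(\xi)\ge c\,\varepsilon^{k(r)},\qquad \mathscr L_\varepsilon(\xi)\ge\frac{c\,\varepsilon^{k(r)}}{\kappa_B(\xi)}.\tag{4}
$$

*Proof.* Write $k=k(r)$. By property 3 of Proposition 3.4, the gradients $\nabla_yM^0_{\alpha(i)}$ arise from the $\nabla_yh_{\alpha(i)}$ by a unit triangular transformation. The first $d$ components of $H=H^0_{r+1}$ are $z$. So $H$ has rank $r+1$ at the given point, and Lemma 4.1 applies.

Since $H^\varepsilon_{r+1}\to H$ uniformly, each pair in that lemma has $D_\varepsilon(x,\tilde x)\ge\delta\varepsilon^k/2$. As $k\le n$, Proposition 3.5 gives
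$$
\|q_\varepsilon(x)-q_\varepsilon(\tilde x)\|\ge2c_0\varepsilon^k
$$
with a constant $c_0>0$. For any $g$, the set
$$
E=\{x\in B:\|q_\varepsilon(x)-g(\xi(x))\|\ge c_0\varepsilon^k\}\tag{5}
$$
therefore contains a point of each pair. It is nonempty and has measure at least $c/\kappa_B(\xi)$. ∎

### 4.2 RCs of the slow dimension

For $r=d$, the hypothesis of Proposition 4.2 asks only that one coefficient of $h_2$ depend on $y$. Fix $\omega\in\mathbb R^d$ and put
$$
f=\omega\cdot\chi,\qquad a_\omega=2\omega\cdot\nabla_zf+|\nabla_yf|^2,
$$
so that $h_2=-Ra_\omega$. Since $\Pi\nabla_zV=\nabla F$, we have $L_yf=\omega\cdot\nabla_z(V-F)$. Multiplying by $\rho$ gives the continuity equation
$$
\omega\cdot\nabla_z\rho+\nabla_y\cdot(\rho\nabla_yf)=0.\tag{6}
$$
Thus $\nabla_yf$ is the Wasserstein velocity of the curve $s\mapsto\rho(\cdot,z+s\omega)$, and $\frac12\nabla_ya_\omega$ is its acceleration. The function $h_2$ is independent of $y$ exactly when all these curves satisfy the geodesic equation.

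**Lemma 4.3.** *If $V$ is coupled, then $\nabla_y\chi\not\equiv0$, and $\nabla_yh_\alpha\not\equiv0$ for some $|\alpha|=2$.*

*Proof.* If $\nabla_y\chi\equiv0$, then $\nabla_z(V-F)=L_y\chi=0$, so $V$ is not coupled.

Bochner's formula gives
$$
\tfrac12\Delta_ya_\omega=(\omega\cdot\nabla_z+\nabla_yf\cdot\nabla_y)\Delta_yf+|\nabla_y^2f|^2 .
$$
By (6), the first term on the right integrates to zero against $\rho\,dy\,dz$. Hence
$$
\iint\Delta_ya_\omega\,\rho\,dy\,dz=2\iint|\nabla^2_yf|^2\rho\,dy\,dz.\tag{7}
$$
Suppose that $h_2$ is independent of $y$ for every $\omega$. Then $a_\omega-\Pi a_\omega=-L_yh_2=0$, so (7) gives $\nabla^2_yf=0$. Periodicity forces $\nabla_yf=0$. Thus $\nabla_y\chi\equiv0$, and $V$ is not coupled. ∎

**Theorem 4.4.** *If $V$ is not coupled, then $\mathscr L^\infty_\varepsilon(z)\le Ce^{-c/\varepsilon}$. If $V$ is coupled, then:*

1. *The slow variable satisfies $c\varepsilon\le\mathscr L_\varepsilon(z)\le\mathscr L^\infty_\varepsilon(z)\le C\varepsilon$.*
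2. *The RC $\xi_\varepsilon=z+\varepsilon\chi$ satisfies $\mathscr L^\infty_\varepsilon(\xi_\varepsilon)\le C\varepsilon^2$ and $\kappa(\xi_\varepsilon)\le C$.*
3. *Every $d$-dimensional RC satisfies $\mathscr L^\infty_\varepsilon(\xi)\ge c\varepsilon^2$ and $\mathscr L_\varepsilon(\xi)\ge c\varepsilon^2/\kappa(\xi)$.*

*Proof.* In the uncoupled case the kernel is a product. Its fast factor is the kernel of a fixed elliptic diffusion on $\mathbb T^m$ at time $\tau/\varepsilon$, and is exponentially close to equilibrium.

Now let $V$ be coupled. By (2),
$$
q_\varepsilon(x)=b_\varepsilon(z+\varepsilon\chi(x))+O(\varepsilon^2)=b_\varepsilon(z)+O(\varepsilon),
$$
which gives both upper bounds on the losses. The map $(y,z)\mapsto(y,z+\varepsilon\chi)$ is a diffeomorphism converging to the identity in $C^1$, so $\kappa(\xi_\varepsilon)$ is bounded.

The triangle inequality and Proposition 3.5 give
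$$
2\mathscr L_\varepsilon(z)\ge c\varepsilon\iiint|\chi(y,z)-\chi(\tilde y,z)|\,\rho(y,z)\rho(\tilde y,z)\,dy\,d\tilde y\,d\bar\mu(z)-C\varepsilon^2 .
$$
The integral is positive by Lemma 4.3. Finally, take the index from that lemma as $\alpha(1)$ and apply Proposition 4.2 with $r=d$ and $B=\mathbb X$. ∎

**Example 4.5.** Let $m=d=1$ and $V=U(y-z)+U_0(z)$, with $U$ nonconstant. Write $\langle e^U\rangle$ for the mean of $e^U$ over the circle. Then $\chi$ is a function of $y-z$, and
$$
\chi'=1-\frac{e^U}{\langle e^U\rangle},\qquad a_1=\frac{e^{2U}}{\langle e^U\rangle^2}-1 .
$$
The drift of $z+\varepsilon\chi$ is $-U_0'(z)+O(\varepsilon)$, so the deformation removes the fast variable from the leading drift. However, the quadratic variation of $z+\varepsilon\chi$ grows at rate $2(1+\varepsilon a_1)+O(\varepsilon^2)$, which depends on $y$. Acting over a relaxation time of order $\varepsilon$, this dependence explains the variance of order $\varepsilon^2$ that no shift of the RC can absorb.

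### 4.3 RCs with additional coordinates

Fix the enumeration $\alpha(i)$. Call $V$ *nondegenerate* if
$$
J_V=\det\big(\partial_{y_l}h_{\alpha(i)}\big)_{i,l\le m}
$$
does not vanish identically on $\mathbb X$.

**Lemma 4.6.** *The nondegenerate potentials form an open dense subset of $C^\infty(\mathbb X)$.*

*Proof.* We have $R=(L_y+\Pi)^{-1}(1-\Pi)$, where $L_y+\Pi$ is an isomorphism between the Sobolev spaces of orders $s+2$ and $s$ on $\mathbb T^m$. These operators and their $z$-derivatives depend continuously on $V$, and real-analytically along finite-dimensional linear families of potentials. Inversion preserves both properties. By (1), they also hold for $J_V(x)$ at each $x$. In particular, nondegeneracy is an open condition.

Distinct monomials are linearly independent functions on $\mathbb Z^d$. We can therefore choose $\nu_1,\dots,\nu_m\in\mathbb Z^d$ with $\det(\nu_l^{\alpha(i)})\ne0$. Let
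$$
V_*(y,z)=\sum_{l=1}^m\cos(y_l+\nu_l\cdot z).
$$
Since $\Delta_yV_*=-V_*$, the recursion (1) for the potential $\sigma V_*$ gives
$$
h_j=-\sigma\,2^{j-1}(\omega\cdot\nabla_z)^jV_*+O(\sigma^2)\qquad\text{in }C^\infty .
$$
At the point $x_*$ with $y=(1,\dots,1)$ and $z=0$, it follows that
$$
\partial_{y_l}h_\alpha(x_*)=\sigma\gamma_\alpha\nu_l^\alpha+O(\sigma^2),\qquad
\gamma_\alpha=-2^{|\alpha|-1}\frac{|\alpha|!}{\alpha!}\cos^{(|\alpha|+1)}(1)\ne0 .
$$
Hence $J_{\sigma V_*}(x_*)\ne0$ for small $\sigma\ne0$.

For any $V$, the analytic function $(\sigma_1,\sigma_2)\mapsto J_{\sigma_1V+\sigma_2V_*}(x_*)$ on $\mathbb R^2$ is thus not identically zero. It is nonzero at points arbitrarily close to $(1,0)$, which proves density. ∎

**Theorem 4.7.** *Let $V$ be nondegenerate, let $d\le r<n$, and let $k$ be the least integer with $\binom{d+k}{d}>r+1$. Then*
$$
c\varepsilon^k\le\inf_\xi\mathscr L_\varepsilon^\infty(\xi)\le C\varepsilon^k,
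$$
*where $\xi$ ranges over all $r$-dimensional RCs. Moreover, there are a ball $B$ and a constant $K_0$, independent of $\varepsilon$, such that for every $K\ge K_0$,*
$$
\frac{c\,\varepsilon^k}{K}\le\inf_{\kappa_B(\xi)\le K}\mathscr L_\varepsilon(\xi)\le C\varepsilon^k .
$$
*The RC $H^\varepsilon_r$ achieves both upper bounds.*

*Proof.* Choose $x_0$ with $J_V(x_0)\ne0$. Proposition 4.2 gives the lower bounds for any ball $B$ around $x_0$. In view of (3), it remains to bound $\kappa_B(H_r^\varepsilon)$.

The map $H^0_r$ has rank $r$ at $x_0$. Complete it to a local diffeomorphism by adding $n-r$ coordinate functions. Since $H_r^\varepsilon\to H^0_r$ in $C^1$, the same completion of $H^\varepsilon_r$ is uniformly bi-Lipschitz on a sufficiently small ball $B$. This bounds both factors of $\kappa_B(H^\varepsilon_r)$. ∎

The table shows the optimal order for small $d$, provided that $r<n$.

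| Slow dimension | $\varepsilon^2$ | $\varepsilon^3$ | $\varepsilon^4$ |
|---|---|---|---|
| $d=1$ | $r=1$ | $r=2$ | $r=3$ |
| $d=2$ | $2\le r\le4$ | $5\le r\le8$ | $9\le r\le13$ |
| $d=3$ | $3\le r\le8$ | $9\le r\le18$ | $19\le r\le33$ |

**Remark 4.8.** The exponents double for a relative entropy criterion of the kind proposed in [7]. Let $\tilde q$ be the conditional expectation of $q=q^\tau_\varepsilon$ under $\mu\otimes\mu$, given $(\xi(x),\xi(x'))$, and put
$$
\mathscr I_\varepsilon(\xi)=\iint q\log(q/\tilde q)\,d\mu\,d\mu .
$$
Under the hypothesis of Proposition 4.2, Pinsker's inequality on the set (5) gives $\mathscr I_\varepsilon(\xi)\ge c\varepsilon^{2k}/\kappa_B(\xi)$.

For $\xi=H^\varepsilon_r$, conditioning in either argument changes $q$ by $O(\varepsilon^k)$ in $L^\infty$, by (2) and symmetry. Hence $|q-\tilde q|\le C\varepsilon^k$. Also $\tilde q\ge c$, because $q$ converges uniformly to a positive kernel. Therefore $\mathscr I_\varepsilon(H_r^\varepsilon)\le\iint(q-\tilde q)^2/\tilde q\,d\mu\,d\mu\le C\varepsilon^{2k}$.

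## 5 Asymptotically optimal RCs

### 5.1 The sharp constant near the slow variable

Let $T_z\subset L^1_\mu$ be the span of $\partial_1\bar q(z),\dots,\partial_d\bar q(z)$, and put $Q(y,z)=\sum_{|\alpha|=2}h_\alpha(y,z)\partial^\alpha\bar q(z)$. Define
$$
e(z)=\inf_{g\in L^1_\mu}\int\operatorname{dist}\big(Q(y,z)-g,\,T_z\big)\rho(y,z)\,dy,\qquad c_*=\int e\,d\bar\mu .
$$

**Theorem 5.1.** *Every family of RCs with $\xi_\varepsilon\to z$ in $C^1(\mathbb X,\mathbb T^d)$ satisfies*
$$
\liminf_{\varepsilon\to0}\varepsilon^{-2}\mathscr L_\varepsilon(\xi_\varepsilon)\ge c_* .
$$
*For some such family the limit equals $c_*$. The constant $c_*$ is positive if and only if $V$ is coupled.*

*Proof.* For $|\alpha|=2$, the difference $M^0_\alpha-h_\alpha$ depends only on $z$ and can be absorbed into $g$. We may therefore replace $h_\alpha$ by $M_\alpha^0$ in $Q$. Then (2) gives, uniformly in $x$,
$$
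q_\varepsilon(x)=b_\varepsilon(\zeta_\varepsilon(x))+\varepsilon^2Q(x)+o(\varepsilon^2).\tag{8}
$$

*Lower bound.* The map $(y,z)\mapsto(y,\xi_\varepsilon)$ has an inverse $x_\varepsilon(y,s)$ converging to the identity in $C^1$. A change of variables gives $\mathscr L_\varepsilon(\xi_\varepsilon)\ge(1-o(1))\int\ell_\varepsilon\,d\bar\mu$, where
$$
\ell_\varepsilon(s)=\inf_{g\in L^1_\mu}\int\|q_\varepsilon(x_\varepsilon(y,s))-g\|\,\rho(y,s)\,dy .
$$
By Fatou's lemma, it suffices to prove $\liminf\varepsilon^{-2}\ell_\varepsilon(s)\ge e(s)$ for each $s$. We need only consider sequences along which $\ell_\varepsilon(s)=O(\varepsilon^2)$.

Write $\zeta(y)=\zeta_\varepsilon(x_\varepsilon(y,s))$, which tends to $s$ uniformly. The triangle inequality and Proposition 3.5 give
$$
\iint|\zeta(y)-\zeta(\tilde y)|\,\rho(y,s)\rho(\tilde y,s)\,dy\,d\tilde y=O(\varepsilon^2).
$$
So some value $s_\varepsilon$ of $\zeta$ satisfies $\int|\zeta(y)-s_\varepsilon|\rho(y,s)\,dy=O(\varepsilon^2)$. Since $b_\varepsilon\to\bar q$ in $C^1$, equation (8) becomes
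$$
q_\varepsilon(x_\varepsilon(y,s))=b_\varepsilon(s_\varepsilon)+(\zeta(y)-s_\varepsilon)\cdot\nabla\bar q(s)+\varepsilon^2Q(y,s)+o\big(\varepsilon^2+|\zeta(y)-s_\varepsilon|\big).
$$
The first term is independent of $y$, the second lies in $T_s$, and the remainder has mean $o(\varepsilon^2)$. Hence $\ell_\varepsilon(s)\ge\varepsilon^2e(s)-o(\varepsilon^2)$.

*Upper bound.* Choose pairs $(\eta_i,g_i)$, with $\eta_i$ smooth, that are dense in $L^1(\mathbb T^m,\mathbb R^d)\times L^1_\mu$. The continuous functions
$$
e_i(z)=\int\|Q(y,z)+\eta_i(y)\cdot\nabla\bar q(z)-g_i\|\,\rho(y,z)\,dy
$$
have infimum $e(z)$. Given $\gamma>0$, choose $I$ with $\int\min_{i\le I}e_i\,d\bar\mu<c_*+\gamma$.

Combine the first $I$ pairs using a smooth partition of unity subordinate to the open sets $\{e_i<\min_{j\le I}e_j+\gamma\}$. By convexity, the resulting smooth functions $\eta(x)$ and $g(z)$ satisfy
$$
\int\|Q+\eta\cdot\nabla\bar q-g\|\,d\mu\le c_*+2\gamma .
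$$
Take $\xi_\varepsilon=\zeta_\varepsilon-\varepsilon^2\eta$ and the reduced kernel $b_\varepsilon+\varepsilon^2g$. Equation (8) gives $\limsup\varepsilon^{-2}\mathscr L_\varepsilon(\xi_\varepsilon)\le c_*+2\gamma$. Letting $\gamma\to0$ sufficiently slowly produces the required family.

This family has bounded $\kappa$, so Theorem 4.4 gives $c_*>0$ for coupled $V$. For uncoupled $V$, all $h_j$ vanish and $c_*=0$. ∎

For $d=1$, the points $Q(y,z)$ lie on a line in $L^1_\mu/T_z$. A norming functional shows that $g$ can be taken on the same line. With $\omega=1$, the constant factorizes:
$$
c_*=\int\Big(\min_{a\in\mathbb R}\int|h_2-a|\,\rho\,dy\Big)\Big(\min_{\beta\in\mathbb R}\|\bar q''(z)-\beta\bar q'(z)\|\Big)\,d\bar\mu(z).
$$
The first factor comes from the Wasserstein acceleration of the conditional equilibria. The second measures the bending of the averaged transition manifold in $L^1$.

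### 5.2 Eigenfunction RCs

The RC $H_r^\varepsilon$ requires knowledge of the splitting into $y$ and $z$. With one slow variable and even $r$, spectral information achieves the same order.

**Theorem 5.2.** *Let $d=1$, and let $r$ be even with $2\le r<n$. Let $1=\varphi^\varepsilon_0,\varphi_1^\varepsilon,\dots$ be an orthonormal eigenbasis of $L_\varepsilon$, with eigenvalues $\theta_0^\varepsilon\ge\theta_1^\varepsilon\ge\dots$. For every $V$, the RC $\xi_\varepsilon=(\varphi^\varepsilon_1,\dots,\varphi^\varepsilon_r)$ satisfies*
$$
\mathscr L_\varepsilon^\infty(\xi_\varepsilon)\le C\varepsilon^{r+1}.
$$
*For nondegenerate $V$, this order of the supremum loss is optimal among all $r$-dimensional RCs.*

*Proof.* Let $\bar\varphi_i$ be ordered orthonormal eigenfunctions of $\bar L$. By the periodic oscillation theorem, $\bar\varphi_{2j-1}$ and $\bar\varphi_{2j}$ have exactly $2j$ zeros on the circle, all simple [17, Chapter 8, Theorem 3.1].

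We recall the classical Sturm–Liouville argument that a nonzero $f\in\operatorname{span}(\bar\varphi_0,\dots,\bar\varphi_r)$ has at most $r$ zeros, counted with multiplicity. By Rolle's theorem on the circle, $\bar Lf=e^F(e^{-F}f')'$ has at least as many zeros as $f$. If $f$ is nonconstant, suitable multiples of $\bar L^jf$ converge in $C^1$ to an eigenfunction with at most $r$ zeros, all simple. The claim follows.

This has two consequences for $\bar\varphi=(\bar\varphi_1,\dots,\bar\varphi_r)$.

- The vectors $\bar\varphi'(z),\dots,\bar\varphi^{(r)}(z)$ are linearly independent. Otherwise some nonzero $f$ in the span would have a zero of order $r+1$.
- The map $\bar\varphi$ is injective. If it identified $z\ne\tilde z$, a nonzero element of $\operatorname{span}(1,\bar\varphi_1,\bar\varphi_2)$ with a double zero at $z$ would have a third zero at $\tilde z$, contradicting the case $r=2$.

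It suffices to prove the loss bound along a subsequence of any given sequence $\varepsilon\to0$. By Proposition 3.4, $e^{\tau L_\varepsilon}$ converges in operator norm to the operator with kernel $\bar q$. We may thus assume that the first $r$ nontrivial eigenpairs converge to those of $\bar L$, for a suitable choice of the $\bar\varphi_i$. Then
$$
v_\varepsilon(z)=\big(e^{-\tau\theta_i^\varepsilon}\langle b_\varepsilon(z),\varphi_i^\varepsilon\rangle_\mu\big)_{1\le i\le r}
$$
converges to $\bar\varphi$ in $C^\infty$. Testing (2) against the eigenfunctions gives
$$
\xi_\varepsilon=v_\varepsilon(\zeta_\varepsilon)+\sum_{j=2}^r\varepsilon^jM_j^\varepsilon\,v_\varepsilon^{(j)}(\zeta_\varepsilon)+O(\varepsilon^{r+1}).
$$

By the two properties of $\bar\varphi$, the compactness argument of Proposition 3.5 shows that
$$
(\zeta,a)\mapsto v_\varepsilon(\zeta)+\sum_{j=2}^ra_jv_\varepsilon^{(j)}(\zeta)
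$$
is uniformly bi-Lipschitz for small $\varepsilon$ and $|a|$. Hence $\xi_\varepsilon(x)=\xi_\varepsilon(\tilde x)$ implies $D_\varepsilon(x,\tilde x)\le C\varepsilon^{r+1}$, and therefore $\|q_\varepsilon(x)-q_\varepsilon(\tilde x)\|\le C\varepsilon^{r+1}$. Composing $q_\varepsilon$ with a Borel section of $\xi_\varepsilon$ gives the required $g$. Optimality follows from Theorem 4.7, since $k(r)=r+1$. ∎

## 6 Discussion and outlook

For coupled gradient systems on the torus, the estimate $O(\varepsilon)$ of [1] improves by exactly one order at the slow dimension. For generic potentials, each further order requires as many new coordinates as the next cumulant has components. Both conclusions apply to continuous RCs under the supremum loss, and to RCs of bounded condition number under the averaged loss. The exponentially small loss in the Brownian example of [1] belongs to the uncoupled case, and any coupling potential destroys it.

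Periodicity matters in Lemma 4.3. On $\mathbb R^n$, the conditional equilibria of a positive definite quadratic potential move by translation, hence along Wasserstein geodesics, and the process separates exactly in linear coordinates. Classifying the exceptional potentials on unbounded domains remains open. We have also not tracked the dependence of the constants on $m$ and $\tau$, or shown that the factor $1/\kappa$ is sharp.

## Appendix A. Proof of Proposition 3.4

Write $q=q_\varepsilon^t(x,x')$ and $b=\Pi q$, with all spatial operators acting on $x$. The kernel $b_\varepsilon$ of the proposition is $b$ at $t=\tau$.

### A.1 Smoothness uniformly in $\varepsilon$

Let $\mathsf D=(\varepsilon^{-1/2}\nabla_y,\nabla_z)$ with $\varepsilon\le1$, and let $\|\cdot\|_s$ denote the $L^2$ Sobolev norm of order $s$. For smooth $u$,
$$
\mathsf D\cdot(e^{-V}\mathsf Du)=e^{-V}L_\varepsilon u .
$$
Apply $\partial^\beta$, multiply by $\partial^\beta u$, integrate by parts, and sum over $|\beta|\le s$. Since $\mathsf D$ has constant coefficients, Leibniz's rule gives
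$$
\|\mathsf Du\|_s^2\le C_s\big(\|\mathsf Du\|_{s-1}\|\mathsf Du\|_s+\|L_\varepsilon u\|_s\|u\|_s\big),
$$
where the first term is absent for $s=0$ and $C_s$ is independent of $\varepsilon$. Induction yields $\|\mathsf Du\|_s\le C_s(\|L_\varepsilon u\|_s+\|u\|_s)$. Since $\varepsilon\le1$, the same bound holds for $\|u\|_{s+1}$. Iterating,
$$
\|u\|_s\le C_s\sum_{j\le s}\|L_\varepsilon^ju\|_0 .
$$

By the spectral theorem, $L^j_\varepsilon e^{tL_\varepsilon}$ is bounded on $L^2_\mu$, uniformly in $\varepsilon$ and for $t$ bounded away from zero. Sobolev embedding and duality then bound every $\partial_t^j\partial_x^\beta q^t_\varepsilon(x,\cdot)$ in $L^2_\mu$. The identity
$$
q_\varepsilon^t(x,x')=\big\langle q_\varepsilon^{t/2}(x,\cdot),q_\varepsilon^{t/2}(x',\cdot)\big\rangle_\mu
$$
shows that $q$ is bounded in every $C^s([\tau/2,2\tau]\times\mathbb X^2)$, uniformly in $\varepsilon$. Remainders in A.3 are understood in all these norms.

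### A.2 The limit kernel

The backward equation reads
$$
L_yq=\varepsilon(\partial_t-L_z)q.\tag{9}
$$
By A.1, the family $q_\varepsilon^\tau$ is precompact in $C^\infty(\mathbb X^2)$. Every limit point is independent of $y$ by (9), and of $y'$ by symmetry.

If $\bar L\varphi=\theta\varphi$, then $\varphi_\varepsilon=\varphi+\varepsilon\chi\cdot\nabla\varphi$ satisfies $L_\varepsilon\varphi_\varepsilon=\theta\varphi_\varepsilon+O(\varepsilon)$, because $L_y\chi=\nabla_z(V-F)$. Duhamel's formula gives $e^{\tau L_\varepsilon}\varphi\to e^{\tau\theta}\varphi$. Hence the only limit point is $\bar q^{\,\tau}$, which proves property 1.

### A.3 The expansion

Put $T=\partial_t-\Delta_z$ and $A=\nabla_zV\cdot\nabla_z$, so that $\partial_t-L_z=T+A$. Applying $R$ and $\Pi$ to (9) gives
$$
q=b+\varepsilon R(T+A)q,\qquad Tb=Sq,\tag{10}
$$
where
$$
Su=-\int\big(\rho Au+2\nabla_z\rho\cdot\nabla_zu+u\,\Delta_z\rho\big)\,dy .
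$$
The operator $S$ has order one in $z$, and $S1=0$ because $\int\rho\,dy=1$.

Define operators from functions of $z$ to functions of $x$ by $U_0=\mathrm{Id}$ and
$$
K_j=U_j\Delta_z-\Delta_zU_j+AU_j+\sum_{i=0}^jU_{j-i}SU_i,\qquad U_{j+1}=RK_j .
$$
Here $R$ and the integration in $y$ act only on the coefficients. The commutator with $\Delta_z$ raises the order by at most one. By induction, $U_j$ is a differential operator in $z$ of order at most $j$ with smooth coefficients, and $U_j1=0$ for $j\ge1$. In particular, $U_1=\chi\cdot\nabla_z$.

We claim that, for every $N\ge0$,
$$
q=\sum_{j<N}\varepsilon^jU_jb+O(\varepsilon^N).\tag{11}
$$
The case $N=0$ is A.1. Suppose that (11) holds for $N$. We have
$$
(T+A)U_jb=U_jTb+(U_j\Delta_z-\Delta_zU_j+AU_j)b,
$$
and (10) gives $Tb=\sum_{i<N}\varepsilon^iSU_ib+O(\varepsilon^N)$. Therefore
$$
(T+A)q=\sum_{j<N}\varepsilon^jK_jb+O(\varepsilon^N).
$$
The first identity in (10) now gives (11) for $N+1$.

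### A.4 The leading symbols

Let $w_j(x,\omega)$ be the part of $U_j$ of order exactly $j$, with $\partial_z$ replaced by $\omega$. Then $w_0=1$ and $\Pi w_j=0$ for $j\ge1$. The part of $K_j$ of order $j+1$ is
$$
-2\omega\cdot\nabla_zw_j+(\omega\cdot\nabla_zV)w_j+\sum_{i=0}^js_iw_{j-i},\tag{12}
$$
where
$$
s_i(z,\omega)=-\int\omega\cdot(\rho\nabla_zV+2\nabla_z\rho)\,w_i\,dy .
$$
Since $\Pi\nabla_zw_j=-\int w_j\nabla_z\rho\,dy$, the first two terms of (12) have average $-s_j$. The last term has average $s_j$. So (12) has average zero and equals $L_yw_{j+1}$.

Summing over $j$, the formal power series $w=\sum_jw_j$ in $\omega$ has a logarithm $\tilde h=\sum_{j\ge1}\tilde h_j$ satisfying
$$
L_y\tilde h+|\nabla_y\tilde h|^2+2\omega\cdot\nabla_z\tilde h=\omega\cdot\nabla_zV+\sum_is_i .
$$
Apply $R$ in each degree and compare with (1). Because $R$ annihilates functions of $z$, induction shows that $\tilde h_j-h_j$ is independent of $y$. Also $\tilde h_1=w_1=\omega\cdot\chi$.

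### A.5 Recentering

Since $U_j$ has order at most $j$, we can write
$$
\sum_{j\le n}\varepsilon^jU_j=1+\sum_{1\le|\beta|\le n}\varepsilon^{|\beta|}w^\varepsilon_\beta(x)\,\partial_z^\beta .
$$
Each $w_\beta^\varepsilon$ is a polynomial in $\varepsilon$, and $w^0_\beta$ is the coefficient of $\omega^\beta$ in $w$. Let $\chi^\varepsilon$ be the vector of the $w^\varepsilon_\beta$ with $|\beta|=1$. Let $M^\varepsilon_\alpha$ be the coefficient of $\omega^\alpha$ in
$$
e^{-\omega\cdot\chi^\varepsilon}\Big(1+\sum_{1\le|\beta|\le n}w_\beta^\varepsilon\,\omega^\beta\Big).
$$
This series has constant term one and no linear term, and property 2 holds.

In (11) with $N=n+1$, expand each $\partial^\beta b(z)$ by Taylor's formula around $\zeta_\varepsilon=z+\varepsilon\chi^\varepsilon$. The bounds of A.1 control the remainders, and the result is (2).

Finally, for $2\le|\alpha|\le n$, the function $M^0_\alpha$ is the coefficient of $\omega^\alpha$ in $\exp(\tilde h_2+\tilde h_3+\cdots)$. Since each $\tilde h_j-h_j$ is independent of $y$, property 3 follows. ∎
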